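# A Short Proof of Agnostic Multiclass Learning under the Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iakovidis showed that $K$-class linear classifiers can be learned to error $OPT+\varepsilon$ under the Gaussian distribution with arbitrary labels. His proof uses $l_1$ approximation of intersections of halfspaces, a penalized objective, a linear program, a uniform convergence bound and a rounding procedure. We give a proof that needs none of these. We add a little Gaussian noise to each instance, estimate the label probabilities by sample averages of Hermite polynomials, and predict the most likely label. The only geometric fact needed is that two chords of a circle with alternating endpoints cross. The resulting hypothesis is deterministic, and the degree is $O(K^2\log(1/\varepsilon)/\varepsilon^2)$ instead of $O(K^2\log K/\varepsilon^4)$.

## CHAPTER 1. INTRODUCTION

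### 1.1 The Agnostic Model

In multiclass classification we receive independent examples $(x,y)$ from a distribution $D$ on $\mathbb R^n\times[K]$, where $K\ge2$. We look for a hypothesis $h$ with small error
$$\mathrm{err}_D[h]=\Pr_{(x,y)\sim D}[h(x)\ne y].$$
Throughout, $x$ follows the standard normal distribution $\mathcal N^n$, and nothing is assumed about $y$. We compete with the following class.

**Definition 1.1** (Multiclass Linear Classifier)**.** A linear classifier is a function $c(x)=\operatorname{argmax}_{i\in[K]}(w_i^Tx-\tau_i)$, with $w_i\in\mathbb R^n$ and $\tau_i\in\mathbb R$. Here and below, ties go to the smallest index. We write $OPT$ for the infimum of $\mathrm{err}_D[c]$ over all linear classifiers.

Our goal is the following theorem. Running time counts arithmetic operations on real numbers.

**Theorem 1.2** (Optimal Agnostic Learning)**.** Let $\varepsilon,\delta\in(0,\frac12]$. For some $d=O(K^2\log(1/\varepsilon)/\varepsilon^2)$, there is an algorithm that draws
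$$O\!\left(\binom{n+d}{d}\frac{\log(1/\delta)}{\varepsilon^3}\right)$$
examples, runs in time polynomial in this number, and with probability at least $1-\delta$ returns $h$ with $\mathrm{err}_D[h]\le OPT+\varepsilon$. The hypothesis $h$ is the argmax of $K$ polynomials of degree at most $d$.

The main result of [Iak], obtained there by combining Theorems 6.9–6.11, is the same error guarantee for a randomized hypothesis. It uses $\frac{(nd_0)^{O(d_0)}}{K\varepsilon^2}\log\frac1\delta$ examples, where $d_0=K^2\log K/\varepsilon^4$, and time polynomial in that number. Theorem 1.2 implies it, because $d=O(d_0)$, $\binom{n+d}{d}\le(n+1)^d$ and $K/\varepsilon\le d_0$.

### 1.2 Learning by Polynomial Regression

The standard route to error $OPT+\varepsilon$ is to approximate the best classifier by a polynomial and then run $l_1$ regression [Kal+05]. The multiclass proof in [Iak] follows this route in four steps:

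1. Approximate each class region using [KOS08], which rests on Nazarov's surface area bound and an inequality of Ledoux.
2. Add two penalty terms to the $l_1$ loss.
3. Minimize this objective by linear programming, and prove generalization through bounds on the coefficients.
4. Round the solution to the simplex without increasing the objective, and sample a label.

This is the only earlier proof of the multiclass theorem that we know. Pesenti, Slot and Wiedmer [PSW26], following [FKV20], recently improved the approximation in step 1, reducing the dependence of the degree on $\varepsilon$ to $\widetilde O(1/\varepsilon^2)$. Their result still uses surface area and does not address steps 2–4. The multiclass learners of [Dia+25] and [DIM26] depend much more mildly on $n$, but they do not reach $OPT+\varepsilon$.

### 1.3 Learning from Perturbed Instances

We never approximate the best classifier. Once the instances are perturbed by Gaussian noise, the conditional label probabilities are close to low-degree polynomials, whatever the labels are. The Low-Degree algorithm of [LMN93], with the usual plug-in inequality [DGL96, Chapter 2], then competes with *every* classifier on the perturbed distribution. We return to $D$ by perturbing the test point in the same way.

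The ingredients have precedents.

- The closest works are [Bla+21, Section 7] and [Dia+23, Proposition 5.10], which smooth binary labels with the noise operator in order to learn with queries. Both work with hypotheses that are themselves stable under noise. Perturbing the test point removes that need.
- Truncating a smoothed function is the approximation step of [FKV20], [PSW26] and [DK26, Proposition 4.1], where it is followed by $l_1$ regression.
- Training and predicting on noisy inputs is familiar from randomized smoothing [CRK19].
- Our noise sensitivity bound combines Kane's rotation argument [Kan11] with the classical bound for sequences that avoid the pattern $abab$ [DS65].

Our contribution is the observation that, combined in this way, they replace all four steps above.

### 1.4 Overview

- In chapter 2 we prove Theorem 1.2 and derive its consequence for coarse labels.
- In chapter 3 we summarize and mention two remaining questions.

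## CHAPTER 2. LINEAR MULTICLASS CLASSIFIERS WITH PERTURBED INSTANCES

Fix an integer $m\ge1$, and let $\theta=1/m$ and $\rho=\cos\theta$. For $(x,y)\sim D$ and an independent $z\sim\mathcal N^n$, define
$$\tilde x=x\cos\theta+z\sin\theta .$$
Let $\widetilde D$ be the distribution of $(\tilde x,y)$. Note that $\tilde x\sim\mathcal N^n$, and that each example from $D$ gives us one from $\widetilde D$.

We first show that linear classifiers do almost as well on $\widetilde D$ as on $D$. Then we show that $\widetilde D$ is easy to learn.

### 2.1 Noise Sensitivity of the Multiclass Model

**Theorem 2.1.** Every linear classifier $c$ satisfies $\Pr[c(x)\ne c(\tilde x)]\le 2K/m$.

*Proof.* For $j=0,\dots,m$ let $x_j=x\cos j\theta+z\sin j\theta$. Each pair $(x_j,x_{j+1})$ is jointly Gaussian with standard marginals and cross-covariance $\rho I$, so it is distributed as $(x,\tilde x)$. Hence
$$m\Pr[c(x)\ne c(\tilde x)]=\mathbb E\,\big|\{0\le j<m: c(x_j)\ne c(x_{j+1})\}\big|.$$
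We show that the count on the right is at most $2K$ for every $x$ and $z$.

Give each point $(s,t)$ of the plane the color $c(sx+tz)$. Each color class is defined by linear inequalities, so it is convex. The points $v_j=(\cos j\theta,\sin j\theta)$ are distinct and lie in order on the unit circle, and $v_j$ has color $c(x_j)$.

Suppose $v_j$ and $v_{j+1}$ have different colors, say red and blue respectively. Then $v_j$ is the last red point of the sequence, or $v_{j+1}$ is the first blue one. Otherwise there are a blue $v_k$ and a red $v_l$ with $k<j<j+1<l$. The chords $v_kv_{j+1}$ and $v_jv_l$ then cross, and by convexity their common point is both blue and red, which is impossible.

Each color has at most one first point and one last point, so there are at most $2K$ changes. □

### 2.2 Learning the Perturbed Distribution

We use two textbook facts about the normalized Hermite polynomials $H_\alpha$, $\alpha\in\mathbb N^n$, where $H_\alpha$ has degree $|\alpha|=\sum_k\alpha_k$ [ODo14, Section 11.2]. They form an orthonormal basis of $L^2(\mathcal N^n)$, and for every $x$,
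$$\mathbb E_z[H_\alpha(x\cos\theta+z\sin\theta)]=\rho^{|\alpha|}H_\alpha(x).\tag{2.1}$$
Let $M=\binom{n+d}{d}$ be the number of indices with $|\alpha|\le d$.

> **Algorithm 1:** PerturbedLearner($m,d,N$)
>
> **Result:** a hypothesis $h:\mathbb R^n\to[K]$
>
> 1. Draw $N$ examples $(\tilde x_k,y_k)$ from $\widetilde D$.
> 2. For $i\in[K]$ and $|\alpha|\le d$, compute $\hat a_{i\alpha}=\frac1N\sum_{k=1}^N\mathbb 1(y_k=i)H_\alpha(\tilde x_k)$.
> 3. Let $p_i=\sum_{|\alpha|\le d}\hat a_{i\alpha}H_\alpha$ and $g(u)=\operatorname{argmax}_i p_i(u)$.
> 4. Draw one independent $z_0\sim\mathcal N^n$ and **return** $h(x)=g(x\cos\theta+z_0\sin\theta)$.

**Theorem 2.2.** For every measurable $c:\mathbb R^n\to[K]$, the classifier $g$ of step 3 satisfies
$$\mathbb E\big[\mathrm{err}_{\widetilde D}[g]\big]\le \mathrm{err}_{\widetilde D}[c]+\sqrt{2\left(M/N+\rho^{2d}\right)},$$
where the expectation is over the sample.

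*Proof.* Let $f_i(u)=\Pr[y=i\mid\tilde x=u]$, and write $f$ and $p$ for the vectors $(f_i)$ and $(p_i)$. By (2.1), the Hermite coefficients of $f_i$ are
$$a_{i\alpha}=\mathbb E[\mathbb 1(y=i)H_\alpha(\tilde x)]=\rho^{|\alpha|}\,\mathbb E[\mathbb 1(y=i)H_\alpha(x)].$$
The first expression shows that $\hat a_{i\alpha}$ is an unbiased estimate of $a_{i\alpha}$. Bounding each variance by the second moment, we get for every $|\alpha|\le d$
$$\sum_i\mathbb E(\hat a_{i\alpha}-a_{i\alpha})^2\le\frac1N\sum_i\mathbb E[\mathbb 1(y=i)H_\alpha(\tilde x)^2]=\frac1N .$$
The second expression, with Bessel's inequality in $L^2(D)$, gives
$$\sum_i\sum_{|\alpha|>d}a_{i\alpha}^2\le\rho^{2d}\sum_i\Pr[y=i]=\rho^{2d}.$$
So by Parseval's identity, for $u\sim\mathcal N^n$ independent of the sample,
$$\mathbb E\|p(u)-f(u)\|_2^2\le M/N+\rho^{2d}.\tag{2.2}$$

Now fix $u$, and let $i=c(u)$ and $j=g(u)$. Since $p_j(u)\ge p_i(u)$,
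$$f_i(u)-f_j(u)\le\big(f_i(u)-p_i(u)\big)+\big(p_j(u)-f_j(u)\big)\le\sqrt2\,\|p(u)-f(u)\|_2 .$$
The average of the left side over $u$ is $\mathrm{err}_{\widetilde D}[g]-\mathrm{err}_{\widetilde D}[c]$. Averaging also over the sample, the claim follows from Cauchy–Schwarz and (2.2). □

### 2.3 Overall Algorithm

*Proof of Theorem 1.2.* It suffices to reach error $OPT+5\varepsilon$, since we can then replace $\varepsilon$ by $\varepsilon/5$. Run Algorithm 1 with
$$m=\lceil 2K/\varepsilon\rceil,\qquad d=\lceil 2m^2\ln(1/\varepsilon)\rceil,\qquad N=\lceil M/\varepsilon^2\rceil .$$
Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,1]$, we have $\rho^{2d}\le\varepsilon^2$.

By the definition of $\widetilde D$, the average of $\mathrm{err}_D[h]$ over $z_0$ is exactly $\mathrm{err}_{\widetilde D}[g]$. Theorems 2.2 and 2.1 therefore give, for every linear classifier $c$,
$$\mathbb E\big[\mathrm{err}_D[h]\big]=\mathbb E\big[\mathrm{err}_{\widetilde D}[g]\big]\le\mathrm{err}_{\widetilde D}[c]+2\varepsilon\le\mathrm{err}_D[c]+3\varepsilon .$$
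So the expected error is at most $OPT+3\varepsilon$.

We raise the confidence by repetition, as in [Kal+05]. By Markov's inequality,
$$\Pr\big[\mathrm{err}_D[h]>OPT+4\varepsilon\big]\le\frac{OPT+3\varepsilon}{OPT+4\varepsilon}\le1-\frac\varepsilon3 .$$
Make $T=\lceil\frac3\varepsilon\ln\frac2\delta\rceil$ independent runs. With probability at least $1-\delta/2$, one of them has error at most $OPT+4\varepsilon$.

Return the hypothesis with the fewest mistakes on $V=\lceil\frac2{\varepsilon^2}\ln\frac{4T}\delta\rceil$ fresh examples from $D$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all $T$ empirical errors are within $\varepsilon/2$ of the true ones. When both events hold, the returned hypothesis has error at most $OPT+5\varepsilon$.

We used $TN+V=O(M\varepsilon^{-3}\log\frac1\delta)$ examples. The algorithm only evaluates polynomials, averages and compares. Since $n,K,d\le M$, its running time is polynomial in the number of examples. Finally, $h$ is the argmax of the polynomials $x\mapsto p_i(x\cos\theta+z_0\sin\theta)$, which have degree at most $d$. □

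### 2.4 Learning with Coarse Labels

The application to coarse labels follows by the reduction of [Iak, Sections 2.3–2.5], which we include for completeness.

**Corollary 2.3.** Let $c$ be a linear classifier and $\eta<1$. Suppose we observe pairs $(x,S)$ with $x\sim\mathcal N^n$ and $c(x)\in S\subseteq[K]$, where $\Pr[j\in S\mid x]\le\eta$ for all $j\ne c(x)$. Then with probability at least $1-\delta$ we can find $h$ with $\Pr[h(x)\ne c(x)]\le\varepsilon$, at the cost of Theorem 1.2 with accuracy $\varepsilon'=\varepsilon(1-\eta)/K$.

*Proof.* Choose $y$ uniformly from $S$, and apply Theorem 1.2 to the distribution $D$ of $(x,y)$. For $j\ne c(x)$,
$$\Pr[y=c(x)\mid x]-\Pr[y=j\mid x]=\mathbb E\left[\frac{\mathbb 1(j\notin S)}{|S|}\,\middle|\,x\right]\ge\frac{1-\eta}K .$$
Hence $\frac{1-\eta}K\Pr[h(x)\ne c(x)]\le\mathrm{err}_D[h]-\mathrm{err}_D[c]\le\varepsilon'$. □

## CHAPTER 3. FUTURE WORK AND OVERVIEW

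We have shown that sample averages and an argmax suffice for optimal agnostic multiclass learning under the Gaussian distribution. Linearity was used only in Theorem 2.1, so the same algorithm competes with any class of multiclass classifiers that has small Gaussian noise sensitivity.

The argument leaves two questions. The first is whether the factor $\log(1/\varepsilon)$ can be removed from the degree, as it can for halfspaces [DKN10]. The second is whether a comparably simple algorithm can return a linear classifier.
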